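# How Simply Can a Kernel Margin Be Turned into a Similarity Margin?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro proved that a kernel which is good at margin $\gamma$ is also a good similarity function, in the sense of Balcan and Blum, at a margin of order $\epsilon_1\gamma^2$, where $\epsilon_1$ is the additional loss allowed. His proof rests on strong duality for an infinite-dimensional support vector machine. We give a proof that uses neither duality nor compactness: rescale the given classifier, and choose bounded weights whose weighted average of the examples is almost as close to it as possible. Expanding one square yields an inequality from which the hinge-loss and margin-violation guarantees both follow, for discrete and non-discrete distributions alike. The argument also improves both constants to the best possible ones.

## 1 Introduction

A kernel can be read in two ways: as an inner product in a feature space, or as a score of how alike two objects are. Balcan and Blum [1] built a theory of learning on the second reading, with its own notion of margin. They showed that a kernel margin of $\gamma$ gives a similarity margin of order $\epsilon_1\gamma^3$, up to logarithms, while the error rate grows from $\epsilon_0$ to $8\epsilon_0/\gamma+\epsilon_1$. Srebro [2] found the right order. He obtained error rate $\epsilon_0+\epsilon_1$ at margin $\frac12(1-\epsilon_0)\epsilon_1\gamma^2$ and, starting from hinge loss $\epsilon_0$, hinge loss $\epsilon_0+\epsilon_1$ at margin $2\epsilon_1\gamma^2$.

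The proof in [2] has three stages. For a finite distribution, the weights are read off the optimal dual solution of a support vector machine (SVM). For a general distribution, the SVM becomes a variational problem, which is dualized again using a result from semi-infinite programming. For margin violations, the distribution is conditioned on the well-classified examples, and the guarantee is then transferred back. The later treatments known to us keep the SVM argument: it reappears in [3], and is adapted to another notion of goodness in [4] and to other learning tasks in [5].

The hypothesis already supplies a good classifier, however, so it is enough to approximate that one. This leads to the following:

- We prove in a few lines that every linear classifier can be imitated by bounded weights, with a small average shortfall in margin. No loss function enters the statement or its proof.
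- We deduce the hinge-loss guarantee from $[s+t]_+\le[s]_++[t]_+$, and the margin-violation guarantee from Markov's inequality.
- The resulting margins are arbitrarily close to $4\epsilon_1\gamma^2$ and $\epsilon_1\gamma^2$, respectively. A three-point example shows that the constants $4$ and $1$ cannot be raised.

The ingredients are classical. Identifying a weight function with a vector in feature space is taken from [2], as is halving the margin in order to count violations. The vectors so obtained form the *zonoid* of the signed examples, whose support function is known to be an expected positive part (see Koshevoy and Mosler [6]). SVM training was described as a nearest-point problem by Bennett and Bredensteiner [7] and Crisp and Burges [8], and in terms of zonotopes by Bern and Eppstein [9]. Our perturbation is the usual one from the proof of the Hilbert projection inequality, in the direction chosen by the methods of Frank and Wolfe [10] and Gilbert [11]. What we believe to be new is projecting the *given classifier* onto the zonoid, and deriving the two guarantees from that projection.

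Section 2 fixes the definitions and Section 3 states the results. Section 4 contains the whole proof of the two main theorems, and Section 5 treats the constants.

## 2 Setup

The framework is that of [1, 2]. An input distribution is the law of a pair $(X,Y)$ in $\mathcal X\times\{\pm1\}$. As in those papers, it is assumed *consistent*, meaning that $Y=y(X)$ for a measurable function $y$. We write $(X',Y')$ for an independent copy, $p(\pm1)=\Pr(Y=\pm1)$, and $[t]_+=\max(t,0)$. Margin parameters are always positive.

A *kernel* has the form $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps $\mathcal X$ into the unit ball of a real Hilbert space $\mathcal H$. The functions $x\mapsto\langle h,\phi(x)\rangle$, for $h\in\mathcal H$, are taken to be measurable, as the definitions below implicitly require. It is convenient to fold the label into the feature vector:
$$z(x)=y(x)\phi(x),\qquad Z=z(X),\qquad \|Z\|\le1 .$$

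**Definition 1.** *We call $K$ **$(\epsilon,\gamma)$-kernel-good** when some unit vector $\beta\in\mathcal H$ satisfies $\Pr(\langle\beta,Z\rangle<\gamma)\le\epsilon$.*

**Definition 2.** *We call $K$ **$(\epsilon,\gamma)$-kernel-good in hinge loss** when some unit vector $\beta\in\mathcal H$ satisfies $\mathbf E\big[[1-\langle\beta,Z\rangle/\gamma]_+\big]\le\epsilon$.*

A kernel is symmetric and takes values in $[-1,1]$, so it is also a *similarity function*. In that role, its predictors are indexed by *weight functions*, that is, measurable maps $w:\mathcal X\to[0,1]$. The similarity margin of $x$ under $w$ is
$$M_w(x)=y(x)\,\mathbf E\big[w(X')\,Y'K(x,X')/p(Y')\big].\tag{1}$$

**Definition 3.** *We call $K$ **$(\epsilon,\gamma)$-similarity-good** when some weight function $w$ satisfies $\Pr(M_w(X)<\gamma)\le\epsilon$.*

**Definition 4.** *We call $K$ **$(\epsilon,\gamma)$-similarity-good in hinge loss** when some weight function $w$ satisfies $\mathbf E\big[[1-M_w(X)/\gamma]_+\big]\le\epsilon$.*

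## 3 Summary of Results

The first two theorems hold for every consistent input distribution.

**Theorem 1 (Main Result, Margin Violations).** *Let $\epsilon_1>0$ and $0<c<1$. Every $(\epsilon_0,\gamma)$-kernel-good kernel is $(\epsilon_0+\epsilon_1,\;c\,\epsilon_1\gamma^2)$-similarity-good.*

**Theorem 2 (Main Result, Hinge Loss).** *Let $\epsilon_1>0$ and $0<c<1$. Every kernel that is $(\epsilon_0,\gamma)$-kernel-good in hinge loss is $(\epsilon_0+\epsilon_1,\;4c\,\epsilon_1\gamma^2)$-similarity-good in hinge loss.*

At $c=\frac12$, Theorem 2 is exactly [2, Theorem 2]. At the same value, Theorem 1 implies [2, Theorem 1], whose margin is smaller by the factor $1-\epsilon_0$. The endpoint $c=1$ is not needed for this, but it is also valid (Section 6).

The next two theorems, applied with small $\gamma$, rule out every $c>1$.

**Theorem 3 (Tightness, Margin Violations).** *Let $0<\gamma<\sqrt{1/2}$, $0<\epsilon_1<\frac12$ and $\gamma_1>\epsilon_1\gamma^2/(1-\gamma^2)$. For some consistent distribution, there is a $(0,\gamma)$-kernel-good kernel that fails to be $(\epsilon_1,\gamma')$-similarity-good for every $\gamma'\ge\gamma_1$.*

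**Theorem 4 (Tightness, Hinge Loss).** *Let $0<\gamma<\sqrt{1/2}$, $0<\epsilon_1<\frac12$ and $\gamma_1>4\epsilon_1\gamma^2/(1-\gamma^2)$. The conclusion of Theorem 3 then holds with both notions of goodness taken in hinge loss.*

Since $1/(1-\gamma^2)<2$, these also imply the bounds $8\epsilon_1\gamma^2$ and $32\epsilon_1\gamma^2$ of [2, Theorems 3 and 4].

## 4 A Guarantee by Projection

For a bounded measurable $f:\mathcal X\to\mathbb R$, let $v_f=\mathbf E[f(X)Z]$. This is the vector of $\mathcal H$ determined by
$$\langle h,v_f\rangle=\mathbf E\big[f(X)\langle h,Z\rangle\big]\qquad\text{for all }h\in\mathcal H .$$
It is linear in $f$, and $\|v_f\|\le\mathbf E|f(X)|$. If $w$ is a weight function, then so is $\tilde w(x)=p(y(x))\,w(x)$, and (1) becomes
$$M_{\tilde w}(x)=\mathbf E\big[w(X')\langle z(x),z(X')\rangle\big]=\langle v_w,z(x)\rangle.\tag{2}$$
Thus the margins of each linear classifier $v_w$ are similarity margins. We now show that these classifiers can imitate any other.

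**Lemma 1.** *For every $u\in\mathcal H$ and $\delta>0$, there is a weight function $w$ with*
$$\mathbf E\big[[\langle u-v_w,Z\rangle]_+\big]\le\tfrac14\|u\|^2+\delta .$$

*Proof.* We may assume $\delta\le1$. Choose $w$ so that $\|u-v_w\|^2$ is within $\delta^2$ of its infimum over all weight functions. Put $r=u-v_w$, and let $a$ be the indicator of the set $\{x:\langle r,z(x)\rangle>0\}$.

The mixture $(1-\delta)w+\delta a$ is again a weight function, and $\|v_a-v_w\|\le1$ because $|a-w|\le1$. By the choice of $w$,
$$\|r\|^2-\delta^2\;\le\;\|r-\delta(v_a-v_w)\|^2\;\le\;\|r\|^2-2\delta\langle r,v_a-v_w\rangle+\delta^2 .$$
Hence $\langle r,v_a-v_w\rangle\le\delta$, and so
$$\mathbf E\big[[\langle r,Z\rangle]_+\big]=\langle r,v_a\rangle\le\langle u-v_w,v_w\rangle+\delta=\tfrac14\|u\|^2-\|v_w-\tfrac12u\|^2+\delta.\qquad\square$$

We use the lemma at the following scale. Given a unit vector $\beta$ and $\epsilon>0$, set
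$$\lambda=4c\,\epsilon\gamma^2,\qquad u=\lambda\beta/\gamma,\qquad\delta=(1-c)\,\epsilon\lambda .$$
Then $\frac14\|u\|^2=c\,\epsilon\lambda$, so the bound in the lemma equals $\epsilon\lambda$. Dividing by $\lambda$ and using (2), we obtain a similarity margin $M=M_{\tilde w}(X)$ whose *shortfall*
$$D=\Big[\frac{\langle\beta,Z\rangle}{\gamma}-\frac{M}{\lambda}\Big]_+\qquad\text{satisfies}\qquad\mathbf E[D]\le\epsilon.\tag{3}$$

### 4.1 Proof of Theorem 2: Hinge loss

Take $\beta$ from Definition 2 and apply (3) with $\epsilon=\epsilon_1$, so that $\lambda=4c\,\epsilon_1\gamma^2$. Since $[s+t]_+\le[s]_++[t]_+$,
$$\mathbf E\big[[1-M/\lambda]_+\big]\le\mathbf E\big[[1-\langle\beta,Z\rangle/\gamma]_+\big]+\mathbf E[D]\le\epsilon_0+\epsilon_1.\qquad\square$$

### 4.2 Proof of Theorem 1: Margin violations

Take $\beta$ from Definition 1 and apply (3) with $\epsilon=\epsilon_1/2$, so that $\lambda/2=c\,\epsilon_1\gamma^2$. If $M<\lambda/2$ and $\langle\beta,Z\rangle\ge\gamma$, then $D>\frac12$. By Markov's inequality,
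$$\Pr(M<\lambda/2)\le\Pr(\langle\beta,Z\rangle<\gamma)+\Pr(D>\tfrac12)\le\epsilon_0+2\,\mathbf E[D]\le\epsilon_0+\epsilon_1.\qquad\square$$

## 5 Tightness

As in [2], the obstruction is a rare example whose margin the common examples cannot raise. Here we simply make it orthogonal to them. Put $s=\gamma/\sqrt{1-\gamma^2}<1$, let $0<q<\rho<1$, and use the standard inner product of $\mathbb R^2$ as the kernel on the following distribution:

| point | label | probability |
|---|---|---|
| $x_1=(s,0)$ | $+1$ | $q$ |
| $x_2=(0,1)$ | $+1$ | $\rho-q$ |
| $x_3=(0,-1)$ | $-1$ | $1-\rho$ |

The unit vector $\beta=(\sqrt{1-\gamma^2},\gamma)$ has margin exactly $\gamma$ at all three points. The kernel is therefore $(0,\gamma)$-kernel-good in both senses. On the other hand, orthogonality gives, for every weight function $w$,
$$M_w(x_1)=w(x_1)\,qs^2/\rho\le qs^2/\rho.\tag{4}$$

### 5.1 Margin violations

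Suppose $\gamma_1>\epsilon_1s^2$. Choose $q$ slightly above $\epsilon_1$ and $\rho$ close to $1$, so that $qs^2/\rho<\gamma_1$. By (4), the point $x_1$ violates every margin $\gamma'\ge\gamma_1$, whatever the weights. Its probability exceeds $\epsilon_1$, which proves Theorem 3. $\square$

### 5.2 Hinge loss

Suppose $\gamma_1>4\epsilon_1s^2$. Choose $q=2\epsilon_1$ and $\rho$ close to $1$, so that $qs^2/\rho<\gamma_1/2$. By (4), the hinge loss of $x_1$ at any margin $\gamma'\ge\gamma_1$ exceeds $\frac12$, whatever the weights. The average loss then exceeds $q/2=\epsilon_1$, which proves Theorem 4. $\square$

## 6 Discussion

Lemma 1 explains why the margin is squared. When a classifier is scaled down, its margins shrink linearly, while the bound on the cost of imitating it shrinks quadratically. At margin $\lambda$ the relative cost is $\lambda/(4\gamma^2)$, and this equals $\epsilon_1$ when $\lambda=4\epsilon_1\gamma^2$.

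The relation to the earlier proof can be made precise. After rescaling, the SVM dual in [2] maximizes $\lambda\,\mathbf E[w(X)]-\frac12\|v_w\|^2$ over weight functions, and strong duality is used to compare its solution with $\beta$. We approximately maximize $\langle u,v_w\rangle-\frac12\|v_w\|^2$, in which $\beta$ appears directly. There is then no primal problem to match, and no optimum needs to exist.

An exact optimum is useful only for the endpoint $c=1$. A continuous convex function on a nonempty, closed, bounded, convex subset of a Hilbert space attains its minimum [12, Chapter 3]. This applies to $w\mapsto\|u-v_w\|^2$ on the weight functions, viewed as a subset of $L^2$ of the law of $X$. A minimizer is a valid choice in the proof of Lemma 1 for all $\delta\in(0,1]$ at once. The lemma therefore holds with $\delta=0$, and Theorems 1 and 2 hold with margins exactly $\epsilon_1\gamma^2$ and $4\epsilon_1\gamma^2$.

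These constants are optimal over all consistent distributions, but the example of Section 5 uses very unbalanced labels. When $p(+1)=p(-1)=\frac12$, one may use $w$ in place of $\tilde w$ in (2), which doubles both margins.

Finally, consistency served only to make the indicator $a$ a function of $x$. For noisy labels, [2, Section 6] proposes weights $\bar w:\mathcal X\to[-1,1]$ with the margin $y\,\mathbf E[\bar w(X')K(x,X')]$. Our proof covers that version too. Apply Lemma 1 on the space of pairs $(x,y)$, and set $\bar w(x)=\mathbf E[Yw(X,Y)\mid X=x]$. The margin of $(x,y)$ is then $\langle v_w,y\phi(x)\rangle$, and the rest of Section 4 is unchanged.
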